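# The Limit of Gradient Descent for Low-Rank Matrix Approximation from an Arbitrary Starting Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient descent on the Grassmann manifold with infinitesimal steps is known to find a best rank-$r$ approximation from almost every starting point. This paper studies finite steps from a given starting point. With slightly randomized step sizes below the stability threshold, the search almost surely attains the smallest error that any sequence of step sizes could attain. We identify this error as the infimum over an explicit group orbit, for every matrix whose nonzero singular values are distinct and for every matrix whose spectral gaps are distinct. For these matrices, every irreducible start leads to a global minimizer unless the spectrum belongs to one of three explicit families, each of which contains counterexamples. If the nonzero singular values are distinct and number more than $r(r+1)/2$, the bad starts have real codimension $2r$, against $2$ for infinitesimal steps. The proof shows that the bad starts form a cone at each stationary point and analyzes this cone through root systems.**

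## I. Introduction

A best rank-$r$ approximation of a matrix is obtained by projecting on a dominant singular subspace. Pitaval, Dai and Tirkkonen [1] proved that gradient descent on the complex Grassmann manifold finds such a subspace with probability one, when the steps are infinitesimal and the start is uniformly random. Their proof covers every start outside the set $\mathcal B$ of subspaces having a principal angle $\pi/2$ with the optimum. They also remarked that, for $r>1$, finite steps may leave $\mathcal B$. We ask from which starts a search with finite steps reaches the optimum, and what error it attains from the others.

Earlier results can be grouped by their assumptions on the steps and on the start.

*Gradient Flow:* With infinitesimal steps the search is Oja's subspace flow. Its global behavior is described in [2] and, for non-symmetric matrices, in [3]. When the minimizer is unique, its basin is exactly the complement of $\mathcal B$.

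*Finite Steps:* Geodesic discretizations go back to [4], [5]. In rank one, tight rates are given in [6], and constant steps up to and beyond the stability threshold are treated in [7]. In higher rank, explicit rates are proved in [8] for starts at geodesic distance less than $\pi/2$ from the optimum, and in [9] within an angular neighborhood of it. These regions are disjoint from $\mathcal B$.

*Saddle Avoidance:* Stable manifold arguments show that strict saddles are avoided from almost every start [10], also with varying steps [11], [12]. They do not decide the outcome for a given start. For coordinate descent with random coordinates and random step sizes, saddles are avoided from every non-saddle start under genericity assumptions [13]. This cannot hold for full gradient steps, which preserve every symmetry of the data.

In this paper, the start is arbitrary and only the step sizes are random. They may lie in an arbitrarily short interval, and may be constant after finitely many iterations. For every matrix, such steps reach the same limiting error as the best possible steps. We compute this error unless the matrix has both a repeated nonzero singular value and a repeated spectral gap. In particular, distinct singular values may satisfy any arithmetic relations, as they do in equally spaced spectra. Such relations can trap the search even when the problem does not split into smaller ones, and we show that this happens in exactly three families. The results concern the limit of the search, and no bound on the number of iterations is claimed.

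The proof uses analyticity to pass from short steps to arbitrarily long ones. Long steps force the set of bad starts to be a union of geodesics through each stationary point. A suitable direction in this cone splits into partial isometries, and these either produce a direction of further descent or form a root system. The use of ranks of endpoint maps comes from discrete-time control theory [14]. Families of compatible partial isometries are the subject of Neher's theory of grids [15], and the list of root systems that we use is due to Satake and Deligne [16], [17].

## II. Preliminaries on Manifolds

Let $1\le r<n$. We identify the span $[U]$ of a matrix $U\in\mathbb C^{n\times r}$ having orthonormal columns with the projector $P=UU^H$. These projectors form the Grassmann manifold $\mathcal G$, which is compact and has real dimension $d=2r(n-r)$.

Tangent vectors at $P_*$ are represented by matrices $X=(I-P_*)XP_*$. The *normal coordinates* at $P_*$ are given by
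$$\operatorname{Exp}X=e^{X-X^H}P_*e^{X^H-X}.$$
The range of $P_*+Z$, for a tangent vector $Z$, has *graph coordinate* $Z$. The two are related by
$$Z=\tan X=\sum_{k\ge0}c_kX(X^HX)^k=X+\tfrac13XX^HX+\cdots,\qquad c_k>0. \tag{1}$$
We write $\{X,Y,Z\}=XY^HZ+ZY^HX$.

Analytic means real-analytic. An *analytic subset* of an open set is a relatively closed subset that is locally the zero set of an analytic map. An analytic subset of a connected open set in $\mathbb R^m$ is either null or the whole set.

## III. Gradient Descent Procedure for Low-Rank Matrix Approximation

### A. Low-rank Matrix Approximation

Let $A\in\mathbb C^{n\times p}$ have rank $q$. The matrix $M=AA^H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. We assume $L=\lambda_1-\lambda_n>0$. The objective is
$$f(P)=\|(I-P)A\|_F^2=\operatorname{Tr}M-\operatorname{Tr}MP .$$
With the normalization of [1], the negative gradient is $H_f=(I-P)MU$.

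### B. Stationary Points and the Gradient Flow

The stationary points are the projectors commuting with $M$. The stationary values are $f_J=\sum_{i\notin J}\lambda_i$ for $|J|=r$. At a stationary point $P_*$, the operator $\mathcal HX=[M,X]$ acts on tangent vectors. We call its eigenvalues *gaps*, and write $X_w$ for the component of $X$ with gap $w$. The *block* of $X$ that maps the $\rho$-eigenspace of $M$ to the $\mu$-eigenspace has gap $\mu-\rho$. The point $P_*$ is a global minimizer exactly when no gap is positive.

The gradient flow is $[U]\mapsto[e^{tM}U]$. In graph coordinates at $P_*$ it reads $\dot Z=\mathcal HZ$. Let $P_{JJ}$ denote a principal submatrix of $P$ in the basis $(v_i)$. By the Cauchy–Binet formula,
$$\det(U^He^{2tM}U)=\sum_Je^{2t(\operatorname{Tr}M-f_J)}\det P_{JJ}.$$
The logarithmic derivative shows that $f$ decreases along the flow to $\min\{f_J:\det P_{JJ}\neq0\}$. Hence the analytic function
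$$\pi_\gamma(P)=\sum_{f_J<\gamma}\det P_{JJ} \tag{2}$$
vanishes exactly when $f\ge\gamma$ along the whole flow line from $P$. The set of [1] is $\mathcal B=\{\det P_{JJ}=0\}$ with $J=\{1,\dots,r\}$.

### C. Gradient Descent Procedure

The geodesic step of size $\alpha$ used in [1] is
$$\Phi_\alpha(P)=e^{\alpha[M,P]}Pe^{-\alpha[M,P]}, \tag{3}$$
and the search is $P_{k+1}=\Phi_{\alpha_k}(P_k)$. Fix $0<\alpha_-<\alpha_+<2/L$. We allow either of two step rules.

- **(S1)** The $\alpha_k$ are independent, and each has a density on $[\alpha_-,\alpha_+]$.
- **(S2)** The steps $\alpha_0,\dots,\alpha_d$ are as in (S1), and $\alpha_k=\alpha_d$ for $k>d$.

For $\boldsymbol\alpha\in\mathbb R^m$, let $\Psi_m(\boldsymbol\alpha;P)$ be the point reached from $P$ with these $m$ steps. The *best reachable error* is
$$\nu(P)=\inf\{f(\Psi_m(\boldsymbol\alpha;P)):m\ge0,\ \boldsymbol\alpha\in\mathbb R^m\}.$$
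No choice of step sizes, including any line search, can do better than $\nu(P_0)$.

## IV. Convergence Results

Let $\mathfrak k$ and $\mathfrak p$ be the real spans of the iterated commutators of $M$ and $P_0$ having an even and an odd number of letters, respectively. Thus $M,P_0\in\mathfrak p$, and $\mathfrak k$ is a Lie algebra of skew-Hermitian matrices. Let $\mathcal O(P_0)$ be the orbit of $P_0$ under conjugation by the group generated by $\exp\mathfrak k$. Since $[\mathfrak k,\mathfrak p]\subset\mathfrak p$ and $[\mathfrak p,\mathfrak p]\subset\mathfrak k$, the orbit lies in $\mathfrak p$, and by (3) the search never leaves it.

We show that this is the only obstruction under either of the following hypotheses.

- **(H1)** The nonzero singular values of $A$ are distinct.
- **(H2)** The positive differences between distinct eigenvalues of $M$ are all different. Multiplicities are arbitrary.

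**Theorem 1.** *Let $P_0$ be any starting point, and use (S1) or (S2). The iterates converge linearly to a stationary point $P_\infty$.*

1. *For every $A$, $f(P_\infty)=\nu(P_0)$ with probability one. In particular, $P_\infty$ is almost surely a global minimizer for every $P_0\notin\mathcal B$.*
2. *If (H1) or (H2) holds, then with probability one*
$$f(P_\infty)=\inf_{P\in\mathcal O(P_0)}f(P).$$

The search takes place in the space $\mathcal S=\operatorname{range}(A)+[U_0]$. We call $P_0$ *irreducible* if no proper nonzero subspace of $\mathcal S$ is invariant under both $M$ and $P_0$. Otherwise the search splits into independent searches, each keeping its initial rank.

We call a list of $n'$ distinct numbers *exceptional for rank $r$* in the following three cases, where $c,m_1,\dots,m_N$ are real.

- **(E1)** $n'=2r\ge6$, and the list is symmetric about its midpoint.
- **(E2)** $n'=\binom Nk$ and $r=\binom{N-1}{k-1}$ with $2\le k\le N-2$, and the list consists of the numbers $c+\sum_{i\in S}m_i$ with $|S|=k$.
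- **(E3)** $n'=2r=2^{N-1}$ with $N\ge5$, and the list consists of the numbers $c+\sum_{i\in S}m_i$ with $|S|$ even.

**Theorem 2.** *Assume (H1) or (H2), and use (S1) or (S2). Suppose that the eigenvalues of $M|_{\mathcal S}$, listed with multiplicity, are not exceptional for rank $r$. Then the search from an irreducible start converges to a global minimizer with probability one.*

None of the three families can be omitted, as Section V-A shows. They all disappear when $r$ is small compared with the rank of $A$. Call $P_0$ *connected* if $A^HU_0$ has rank $r$ and the graph on $\{1,\dots,q\}$ with an edge whenever $v_i^HP_0v_j\ne0$ is connected.

**Corollary 1.** *Assume (H1) and $q>r(r+1)/2$, and use (S1) or (S2). From every connected start, the search converges to the global minimizer with probability one. The starts from which it does not form a set of real codimension $2r$.*

The proofs rest on four lemmas, which are proved in the Appendix.

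**Lemma 1.** *For every $P$ the following hold.*

- *(a) $\nu(P)\ge\gamma$ if and only if $\pi_\gamma(\Psi_m(\cdot\,;P))\equiv0$ for all $m$. In particular, $\nu(P)$ is a stationary value.*
- *(b) $\nu(P)$ is unchanged if the steps are restricted to $(0,2/L)$.*
- *(c) For each $k$, $\nu(\Psi_k(\boldsymbol\alpha;P))=\nu(P)$ for almost all $\boldsymbol\alpha\in\mathbb R^k$.*

Fix $\eta>0$ smaller than the distance between any two distinct stationary values.

**Lemma 2.** *Let $\gamma$ be a stationary value and $\boldsymbol\beta\in[\alpha_-,\alpha_+]^{\mathbb N}$. Let $\mathcal T(\boldsymbol\beta)$ be the set of points of $\mathcal W=\{f<\gamma+\eta\}$ whose iterates with steps $\boldsymbol\beta$ all satisfy $f\ge\gamma$. Then $\mathcal T(\boldsymbol\beta)$ is an analytic subset of $\mathcal W$.*

*Proof of Theorem 1, part 1:* Linear convergence is shown in Appendix A, and (S2) is treated in Appendix D. Under (S1), suppose that $f(P_\infty)=\gamma>\nu(P_0)$ with positive probability. By Fubini's theorem and Lemma 1(c), we can fix finitely many initial steps leading to a point $P\in\mathcal W$ such that $\nu(P)<\gamma$ and the remaining iterates stay in $\{f\ge\gamma\}$ with positive probability.

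For each $m$, Fubini's theorem then gives a tail $\boldsymbol\beta$ for which
$$\{\boldsymbol\alpha\in(0,2/L)^m:\Psi_m(\boldsymbol\alpha;P)\in\mathcal T(\boldsymbol\beta)\}$$
has positive measure. Steps in $(0,2/L)$ do not increase $f$, so this set is analytic by Lemma 2. It is therefore the whole cube. Lemma 1(b) gives $\nu(P)\ge\gamma$, a contradiction. The assertion about $\mathcal B$ is Lemma 1(a) with $m=0$. ∎

Now fix a stationary point $P_*$ and put $\gamma=f(P_*)$. Let $\mathcal N$ be the range of $\mathcal H$, and define
$$\mathcal C=\{X\in\mathcal N:\nu(\operatorname{Exp}tX)\ge\gamma\text{ for all }t\in\mathbb R\}.$$
Group the SVD of each $X_w$ as $\sum_js_jE_j$, with distinct $s_j>0$ and mutually orthogonal partial isometries $E_j$. The $E_j$, for all $w$, are the *pieces* of $X$. Since $X_w^HX_w$ commutes with $M$, each piece of $X_w$ has gap $w$.

**Lemma 3.** *For every $A$ the following hold.*

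- *(a) $\mathcal C$ is a real algebraic cone. It contains every sufficiently small $X\in\mathcal N$ with $\nu(\operatorname{Exp}X)\ge\gamma$.*
- *(b) If $X\in\mathcal C$, then the real span of its pieces lies in $\mathcal C$.*
- *(c) $\mathcal C$ is preserved by the local flow of the $\mathcal N$-component of $X(\mathcal HX)^HX$, and by the local flow of each field*
$$Y_w(X)=X_wX_w^HX_w+\{X_w,X_w,X-X_w\}.$$
- *(d) If $X\in\mathcal C$ and $k\ge0$, then $X(X^HX)^k$ has no component with a positive gap.*

**Lemma 4.** *Assume (H1) or (H2), and that $P_*$ annihilates $\ker M$. Let $\Omega$ be a nonempty relatively open subset of $\mathcal C$ on which $M$ and $\operatorname{Exp}X$ act irreducibly on $\mathbb C^n$. If $P_*$ is not a global minimizer, then:*

- *(a) The eigenvalues of $M$ are exceptional for rank $r$.*
- *(b) Some point of $\Omega$ lies in a complex linear space $\mathcal J$ that is closed under $\{\cdot,\cdot,\cdot\}$ and is spanned by eigenvectors of $\mathcal H$ with negative gaps.*

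*Proof of Theorem 1, part 2, and of Theorem 2:* Decompose $\mathbb C^n$ orthogonally into minimal subspaces invariant under $M$ and $P_0$. The search runs separately on the summands, which inherit (H1) or (H2). By part 1 under (S1), $\nu$ is additive over the summands. Also, $\mathcal O(P_0)$ lies in the product of their orbits, and $\nu(P_0)\ge\inf_{\mathcal O(P_0)}f$ always holds. One-dimensional summands are trivial, and $\mathcal S$ contains a global minimizer. So for both statements we may assume that $M$ and $P_0$ act irreducibly on $\mathbb C^n$.

Put $\gamma=\nu(P_0)$. Irreducibility means that the commutant is one-dimensional. For a reachable point, the algebra $\mathfrak k$ is contained in that of $P_0$, and the two orbits agree if the dimensions agree. Both conditions are expressed by nonvanishing minors and hold at $\boldsymbol\alpha=0$. Hence, for almost all $\boldsymbol\alpha$, the point $\Psi_m(\boldsymbol\alpha;P_0)$ acts irreducibly with $M$ and has orbit $\mathcal O(P_0)$.

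By Lemma 1(a) and (2), the flow from one such point $[U]$ accumulates at a stationary point $P_*$ with $f(P_*)=\gamma$. Irreducibility gives $[U]\cap\ker M=0$. The kernel components of unit vectors in $[e^{tM}U]$ therefore tend to zero, and $P_*$ annihilates $\ker M$.

Small steps approximate the flow, so there are reachable points with both properties arbitrarily near $P_*$. After conjugation by a unitary matrix commuting with $M$, such a point is $\operatorname{Exp}X$ with $X\in\mathcal N$ small; see (8). Lemma 3(a) gives $X\in\mathcal C$. Theorem 2 now follows from Lemma 4(a).

Suppose next that $\inf_{\mathcal O(P_0)}f<\gamma$. Let $\Omega$ consist of those $X\in\mathcal C$ for which $M$ and $\operatorname{Exp}X$ act irreducibly and $\inf_{\mathcal O(\operatorname{Exp}X)}f<\gamma$. This set is nonempty. It is relatively open, because each orbit point is obtained from finitely many exponentials of commutator polynomials. Take $X\in\Omega\cap\mathcal J$ from Lemma 4(b).

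Consider the matrices $D+Y-Y^H$, where $Y\in\mathcal J$ and $D$ is skew-Hermitian with $[D,P_*]=0$ and $[D,\mathcal J]\subset\mathcal J$. They form a Lie algebra $\mathfrak u$, since $\mathcal J$ is closed under triple products. It contains $iM$ and $iP_*$, hence also $i\operatorname{Exp}X$. So $\mathcal O(\operatorname{Exp}X)$ lies in the orbit of $P_*$ under the connected group of $\mathfrak u$.

Group elements near the identity send $P_*$ to points $\operatorname{Exp}Y$ with $Y\in\mathcal J$. Their graph coordinates $\tan Y\in\mathcal J$ have only negative gaps. They thus flow to $P_*$, and $\pi_\gamma$ vanishes at them. By analyticity, $\pi_\gamma$ vanishes on the whole orbit. Hence $f\ge\gamma$ there, contradicting $X\in\Omega$. ∎

*Proof of Corollary 1:* Let $P_0$ be connected, and take a subspace of $\mathcal S$ invariant under $M$ and $P_0$. Either it or its orthogonal complement in $\mathcal S$ contains all of $v_1,\dots,v_q$. That space contains the vectors $P_0v_i$, which span $[U_0]$, so it is $\mathcal S$. Thus $P_0$ is irreducible.

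Every exceptional list has $n'\le r(r+1)/2$. In (E2) this follows from $n'=rN/k$ and $r\ge N-1$. Since $\dim\mathcal S\ge q$, Theorem 2 applies.

For the codimension, note that $q\ge2r$, and consider the $q\times r$ matrix with rows $v_i^HU_0$. Rank deficiency has complex codimension $q-r+1>r$. If the rank is $r$ and the graph is disconnected, the rows split into two nonempty orthogonal groups, of sizes $q_1,q_2$ and ranks $r_1+r_2=r$. These rank conditions have complex codimension
$$(q_1-r_1)r_2+(q_2-r_2)r_1\ge\min(r,q-r)=r .$$
Conversely, the condition $P_0v_1=0$ has complex codimension $r$, is preserved by (3), and excludes the minimizer. ∎

## V. Discussions

### A. The Exceptional Families Occur

In these examples $M$ has simple eigenvalues. A start is then irreducible if the nonzero pattern of $P_0$ in a full eigenbasis is a connected graph.

*(E1).* Any such spectrum is realized by
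$$M=cI+\begin{pmatrix}0&D\\D&0\end{pmatrix}$$
with $D$ positive diagonal. Take $U_0=\frac1{\sqrt2}\binom IQ$, where $Q$ is a signed permutation matrix of an $r$-cycle with $\det Q=-1$. The eigenvectors are $(e_i;\pm e_i)/\sqrt2$. For $i\ne j$, the corresponding entries of $P_0$ are $(\pm Q_{ij}\pm Q_{ji})/4$, so $P_0$ is irreducible for $r\ge3$. The algebra $\mathfrak k$ consists of real block-diagonal matrices. Hence all iterates have the same form, with $Q$ real orthogonal and $\det Q=-1$. The minimizer has $Q=I$ and is never approached.

*(E2).* Let $\widehat T$ denote the action of a matrix $T$ as a derivation on $\bigwedge^k\mathbb C^N$. Take $M=cI+\widehat{\operatorname{diag}(m)}$ and $P_0=\widehat{xx^H}$, for a unit vector $x$ without zero entries. This start is irreducible. Since $T\mapsto\widehat T$ preserves commutators, all iterates and their limit have the same form. A diagonal projector of this form selects the subsets containing one fixed index. So the search fails whenever the $r$ subsets with the largest sums have no common index.

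For $k=2$ and decreasing $m_i$, this happens when $m_2+m_3>m_1+m_N$. For example, $m=(7,6,5,3,0)$ and $c=0$ yield at best the eigenvalues $13,12,10,7$, whereas the optimum is $13,12,11,10$. Taking $N=r+1$ shows that the bound on $q$ in Corollary 1 is sharp for every $r\ge3$.

*(E3).* Let $a_i$ be the annihilation operators on the exterior algebra of $\mathbb C^N$. For real unit vectors $x,y$, put $\Gamma(x)=\sum x_i(a_i+a_i^H)$ and $\Gamma'(y)=\sum y_i(a_i-a_i^H)$. On the even part of the algebra, take
$$M=cI+\sum m_ia_i^Ha_i,\qquad P_0=\tfrac12\big(I+\Gamma(x)\Gamma'(y)\big).$$
If $|x_iy_j|\ne|x_jy_i|$ for $i\ne j$, then $P_0$ couples any two subsets differing in two indices, and is irreducible. The group of $\mathfrak k$ only rotates $x$ and $y$. A diagonal projector of this form selects the subsets that contain, or that omit, one fixed index. For nearly equal positive $m_i$, the dominant half of the subsets is not of this kind.

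### B. Comparison with Infinitesimal Steps

Under the hypotheses of Corollary 1, let $[U_0]$ be spanned by
$$v_1+\dots+v_q,\quad v_{r+1}-v_{r+2},\quad\dots,\quad v_{2r-1}-v_{2r}.$$
This start has $r-1$ principal angles equal to $\pi/2$. The flow converges to the span of $v_1,v_{r+1},\dots,v_{2r-1}$, and so finds only one dominant direction. However, $v_1^HP_0v_i=1/q$ for all $i\le q$, so the start is connected. Finite steps almost surely find all $r$ dominant directions.

### C. Comments on the Hypotheses

The bound $2/L$ cannot be increased. For $U=(v_1\cos\theta+v_n\sin\theta,v_2,\dots,v_r)$, a step is $\theta\mapsto\theta-\frac{\alpha L}2\sin2\theta$. The optimum is repelling when $\alpha>2/L$.

Some randomness is needed in Corollary 1 when $r\ge2$. At the span of $v_1,\dots,v_{r-1},v_{r+1}$, exactly one complex coordinate has a positive gap. By Appendix C, every fixed step sequence in $[\alpha_-,\alpha_+]$ therefore fails on a manifold of real codimension two.

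We do not know whether part 2 of Theorem 1 holds when (H1) and (H2) both fail. Part 1 and Lemma 3 do hold in that case.

## VI. Conclusion

Randomized finite steps attain, from every start, the best error that any step sizes can attain. For distinct nonzero singular values, or for distinct spectral gaps, this error is determined by the commutators of $AA^H$ and the initial projector. For these matrices, the search can miss the optimum only by splitting into smaller searches or on one of three families of spectra.

## Appendix

### A. Local Convergence

The function $t\mapsto f(\Phi_tP)$ has derivative $-2\|H_f\|_F^2$ at zero. Its second derivative is
$$2\operatorname{Tr}\big[M_t(UH_f^HH_fU^H-H_fH_f^H)\big]\le2L\|H_f\|_F^2,$$
where $M_t$ is unitarily similar to $M$. Hence, for $\alpha\ge0$,
$$f(\Phi_\alpha P)\le f(P)-\alpha(2-\alpha L)\|H_f\|_F^2,\qquad\|\Phi_\alpha P-P\|_F\le\sqrt2\,\alpha\|H_f\|_F. \tag{4}$$

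Near a stationary point of value $\gamma$, the stationary set in graph coordinates is $\ker\mathcal H$. The norm of $H_f$ is comparable to the distance from this set, and $f-\gamma$ is at most quadratic in that distance. By compactness, $f-\gamma\le C\|H_f\|_F^2$ on $\{\gamma\le f\le\gamma+\eta\}$.

For a trajectory staying in this set with steps in $[\alpha_-,\alpha_+]$, (4) now gives geometric decay of $f-\gamma$ and of the step lengths. Thus
$$\|P_k-P_\infty\|_F\le C\theta_0^k\sqrt{f(P_0)-\gamma}, \tag{5}$$
with $C$ and $\theta_0<1$ independent of the steps. Every trajectory with such steps eventually stays in a set of this form, because (4) makes its squared gradients summable.

### B. Proof of Lemma 1

If all the functions $\pi_\gamma\circ\Psi_m$ vanish identically, then $f\ge\gamma$ at every reachable point. Otherwise, by analyticity, one of them is nonzero somewhere in $(0,2/L)^m$. The flow from that point passes below $\gamma$ at a finite time $t$. So does its Euler approximation $\Phi_{t/j}^{\,j}$ for large $j$. This proves (a) and (b).

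For (c), choose $\boldsymbol\beta$ with $f(\Psi_m(\boldsymbol\beta;P))<\gamma'=\nu(P)+\eta$. The analytic function $\boldsymbol\alpha\mapsto\pi_{\gamma'}(\Psi_{k+m}(\boldsymbol\alpha,\boldsymbol\beta;P))$ is nonzero at $0$, hence almost everywhere. Where it is nonzero, $\nu(\Psi_k(\boldsymbol\alpha;P))$ is a stationary value in $[\nu(P),\gamma')$, and so equals $\nu(P)$. ∎

### C. Proof of Lemma 2

We use the Lyapunov–Perron method; compare [11], [12]. Take graph coordinates at a stationary point of value $\gamma$, and split $Z=Z^-+Z^0+Z^+$ by the sign of the gap. A step is
$$Z\mapsto(1+\alpha\mathcal H)Z+R_\alpha(Z),$$
where $R_\alpha$ vanishes on $\ker\mathcal H$ and $DR_\alpha(0)=0$. Complexify the real coordinates. For $\zeta,\tilde\zeta\in\ker\mathcal H$ and $e,\tilde e$, all of norm at most $2\rho$ with $\rho$ small,
$$\|R_\alpha(\zeta+e)-R_\alpha(\tilde\zeta+\tilde e)\|\le C\big(\rho\|e-\tilde e\|+\|e\|\,\|\zeta-\tilde\zeta\|\big), \tag{6}$$
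uniformly in $\alpha\in[\alpha_-,\alpha_+]$.

Choose $\theta\in(\theta_0,1)$ larger than $|1+\alpha w|$ for all such $\alpha$ and all negative gaps $w$. Give sequences the norm $\sup_k\theta^{-k}\|e_k\|$, and put $\Pi_{j,k}=\prod_{j\le i<k}(1+\beta_i\mathcal H)$. For parameters $Z^0,Z^-$ of norm less than $\rho/2$, set $\zeta=Z^0-e_0^0$ and $r_j=R_{\beta_j}(\zeta+e_j)$. Consider the equations
$$e_k^-=\Pi_{0,k}Z^-+\sum_{j<k}\Pi_{j+1,k}r_j^-,\qquad e_k^0+e_k^+=-\sum_{j\ge k}\Pi_{k,j+1}^{-1}(r_j^0+r_j^+). \tag{7}$$
The inverses are taken on the nonnegative gaps, where they have norm at most one.

By (6), the right side of (7) has Lipschitz constant $O(\rho)$ on the ball of radius $\rho$. For small $\rho$, independent of $\boldsymbol\beta$, it is a contraction of this ball. Its fixed point is a uniform limit of holomorphic functions of the parameters, and hence is analytic.

The fixed point gives a trajectory $\zeta+e_k$ converging to $\zeta$, so its start lies in $\mathcal T(\boldsymbol\beta)$. Conversely, by (5) and variation of constants, the trajectory of every sufficiently small $Z\in\mathcal T(\boldsymbol\beta)$ solves (7) within the ball. Thus, in a neighborhood independent of $\boldsymbol\beta$, the set $\mathcal T(\boldsymbol\beta)$ has the analytic equation $Z^+=e_0^+(Z^0,Z^-)$.

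The trajectory of any point of $\mathcal T(\boldsymbol\beta)$ enters such a neighborhood of its limit. Pulling back the equation for the shifted step sequence gives a local equation at that point. Finally, $\mathcal T(\boldsymbol\beta)$ is closed in $\mathcal W$ by its definition. ∎

### D. Eventually Constant Steps

Let $d_m$ be the maximal rank of $\Psi_m(\cdot\,;P_0)$. It is nondecreasing in $m$, because $\Phi_0$ is the identity. If $d_{k+1}=d_k$, the constant rank theorem gives $\Psi_{k+1}=\Psi_k\circ\sigma$ on an open set, for some analytic $\sigma$. Then $d_{k+1+j}\le d_{k+j}$ for all $j$. Hence $d_m=d_d$ for $m\ge d$.

For almost all $(\boldsymbol\alpha,\beta)\in\mathbb R^d\times\mathbb R$, all the maps $\Phi_\beta^j\circ\Psi_d$ have rank $d_d$ at $\boldsymbol\alpha$. Indeed, the relevant minors are analytic and do not vanish identically at $\beta=0$.

Suppose that (S2) gives a limit value $\gamma>\nu(P_0)$ with positive probability. Then there are $\beta$ and $k\ge d$ such that $\Phi_\beta^{k-d}\circ\Psi_d$ sends a positive-measure set of these $\boldsymbol\alpha$ into $\mathcal T=\mathcal T(\beta,\beta,\dots)$. By Lemma 2, it sends a neighborhood of one of them, $\boldsymbol\alpha^*$, into $\mathcal T$. Choose a ball $O\subset\mathbb R^k$ around $(\boldsymbol\alpha^*,\beta,\dots,\beta)$ with $\Psi_k(O)\subset\mathcal W$.

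For every $m$, the first $d$ variables already give $\Psi_{k+m}$ its maximal rank at $(\boldsymbol\alpha^*,\beta,\dots,\beta)$. Since $\Phi_\beta\mathcal T\subset\mathcal T$, the constant rank theorem shows that $\Psi_{k+m}$ maps a neighborhood of this point into $\mathcal T$. By Lemma 2, it maps all of $O\times(0,2/L)^m$ into $\mathcal T$. Lemma 1(b) gives $\nu\ge\gamma$ on $\Psi_k(O)$, contradicting Lemma 1(c). ∎

### E. Proof of Lemma 3

By the inverse function theorem, the points near $P_*$ have analytic coordinates $(Y,X)\in\ker\mathcal H\times\mathcal N$ given by
$$e^{Y-Y^H}(\operatorname{Exp}X)\,e^{Y^H-Y}. \tag{8}$$
The outer factors commute with $M$, so $\nu$ does not depend on $Y$.

*(a)* The set $\{\nu\ge\gamma\}$ is preserved by every $\Phi_\alpha$. Let $\mathcal I$ be the space of analytic functions on $\mathcal G$ that vanish on this set and are invariant under the unitary matrices commuting with $M$. By Lemma 1(a), its common zero set is exactly $\{\nu\ge\gamma\}$. It is stable under composition with every $\Phi_\alpha$.

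For $g\in\mathcal I$, expand $g\circ\operatorname{Exp}$ on $\mathcal N$ into homogeneous terms $g_j$. Then $\mathcal C$ is the common zero set of all the $g_j$, so it is an algebraic cone. Let $\mathcal L'_j$ be the space of all $g_j$. Let $\mathcal L_j\subset\mathcal L_j'$ be the subspace coming from functions with no terms of degree below $j$.

In normal coordinates, a step is $\Xi(X,\alpha V(X))$. Here $V(X)=\mathcal HX+O(\|X\|^2)$, and the geodesic map $\Xi$ is analytic with $\Xi(0,V)=V$. The Taylor polynomial of order $j$ of $g\circ\Phi_\alpha\circ\operatorname{Exp}$ is therefore a polynomial in $\alpha$, and its coefficient of $\alpha^j$ is $g_j(\mathcal HX)$. By interpolation in $\alpha$, this coefficient is itself the Taylor polynomial of a member of $\mathcal I$. So composition with $\mathcal H$ maps $\mathcal L_j'$ into $\mathcal L_j$. Since $\mathcal H$ is invertible on $\mathcal N$, comparing dimensions gives $\mathcal L_j'=\mathcal L_j$.

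By successive subtraction, each $g_j$ now agrees with some member of $\mathcal I$ to any prescribed order. By Krull's intersection theorem, $g_j$ lies in the ideal generated by $\mathcal I$ in the ring of convergent power series on $\mathcal N$. Finitely many $g_j$ define $\mathcal C$, which proves (a).

*(b)* Let $\phi_\alpha(X)$ be the $\mathcal N$-coordinate in (8) of $\Phi_\alpha(\operatorname{Exp}X)$. By (a), $\phi_\alpha$ preserves $\mathcal C$ near zero. It is odd in $X$, by conjugation with $I-2P_*$, and its linear part is $1+\alpha\mathcal H$. Since $\mathcal C$ is a closed cone, this linear part preserves $\mathcal C$.

Let $s$ be the number of distinct nonzero gaps. The products $\prod_{l=1}^s(1+\alpha_lw)$, indexed by these gaps, cover an open subset of $\mathbb R^s$. Indeed, their logarithmic Jacobian $[w/(1+\alpha_lw)]$ is a Cauchy matrix. As $\mathcal C$ is algebraic, it is invariant under independent real scalings of all the components $X_w$.

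On a vector with a single gap $w$, a step acts on each singular value by $\theta\mapsto\theta+\frac{\alpha w}2\sin2\theta$. Its cubic term is thus $-\frac23\alpha wX_wX_w^HX_w$. Write $X=X_w+X'\in\mathcal C$, fix $\tau\in\mathbb R$, and choose $\alpha$ with $1+\alpha w=\frac23\tau\epsilon^2$. Then
$$\phi_\alpha(\epsilon X_w+\epsilon^2X')=\tfrac23\epsilon^3(X_wX_w^HX_w+\tau X_w)+\epsilon^2(1+\alpha\mathcal H)X'+O(\epsilon^4).$$
Rescaling the components and letting $\epsilon\to0$ gives
$$X_wX_w^HX_w+\tau X_w+X'\in\mathcal C .$$

So the coefficients $s_1,\dots,s_m$ of the pieces of $X_w$ may be replaced by $s_j^3+\tau s_j$, with $X'$ fixed. Compose $m$ such maps. At $\tau_1=\dots=\tau_m=0$, the logarithmic Jacobian has entries $3^{m-l}s_j^{-2\cdot3^{l-1}}$. This is a nonsingular generalized Vandermonde matrix, up to column scaling. An open set of coefficients is therefore allowed, and by algebraicity all coefficients are. Treating the gaps one at a time proves (b).

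*(c)* From (1) and $\dot Z=\mathcal HZ$,
$$V(X)=\mathcal HX-\tfrac23X(\mathcal HX)^HX+O(\|X\|^5).$$
The change from normal coordinates to (8) fixes $\mathcal N$ pointwise and has the identity as its linear part. So the cubic term of $\partial_\alpha\phi_\alpha|_{\alpha=0}$ is the $\mathcal N$-component of the cubic term above.

Apply a homogeneous polynomial vanishing on $\mathcal C$ to $\phi_\alpha(\epsilon X)$, with $X\in\mathcal C$. Differentiating at $\alpha=0$ and expanding in $\epsilon$ shows that this cubic field, as a derivation, preserves the ideal of $\mathcal C$. That ideal is invariant under the scalings of the $X_w$. Hence it is also preserved by each homogeneous component of the field under these scalings. The component of degree two in the scaling of $X_w$, and degree zero in the others, is $-\frac23wY_w$. An analytic field that preserves the ideal has a flow that preserves $\mathcal C$.

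*(d)* Choose the eigenbasis of $M$ so that $P_*$ is diagonal. An entry of the graph coordinate with gap $w$ is, up to a nonzero factor, a Plücker coordinate with $f_J=\gamma-w$. For $X\in\mathcal C$ we have $\pi_\gamma(\operatorname{Exp}tX)=0$. So $\tan tX$ has no positive gap for small $t$, and (1) gives the claim. ∎

### F. Proof of Lemma 4

*Step 1: Rigidity.* Choose $X\in\Omega$ with the largest number of pieces. At nearby points of $\mathcal C$, no nonzero singular value of any $X_w$ splits, and no new one appears.

Let $E$ be a piece whose gap is not $w$. Along the flow of $Y_w$ its singular value does not split. First-order perturbation theory then shows that
$$E^HX_wX_w^HE+E^HEX_w^HX_wE^HE$$
is a multiple of $E^HE$. By Lemma 3(b), we may vary the coefficients of the pieces of $X_w$ independently. Hence, for any two pieces $E,F$,
$$E^HFF^HE+E^HEF^HFE^HE=\kappa(E,F)\,E^HE \tag{9}$$
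for a scalar $\kappa(E,F)$. For pieces with equal gaps, (9) is immediate.

Call the nonzero blocks of the pieces *entries*. Two entries are *adjacent* if their ranges, or the ranges of their adjoints, are not orthogonal. For a connected component of this relation, these ranges span a space invariant under $M$, $P_*$, $X$ and $X^H$. By irreducibility, the entries are connected and the ranges span $\mathbb C^n$.

*Step 2: Some piece has at least two entries.* Suppose that every piece is a single entry. Distinct adjacent pieces then share a source eigenspace or a target eigenspace, but not both. By (9), if $F^HE\ne0$ then $F^H$ is injective on the range of $E$. Likewise, if $FE^H\ne0$ then $F$ is injective on the range of $E^H$.

Since $P_*$ is not a minimizer, there is a positive gap $\mu-\rho$. Take a shortest chain of adjacent pieces $E_1,\dots,E_m$ such that $E_1$ has source eigenvalue $\rho$ and $E_m$ has target eigenvalue $\mu$. By Lemma 3(b), $X'=\sum E_l$ lies in $\mathcal C$.

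The $(\mu,\rho)$ block of $X'(X'^HX')^k$ is a sum of alternating products of the $E_l$ and their adjoints. A nonzero product runs from $E_1$ to $E_m$, and consecutive indices differ by at most one. There is a unique shortest possible product: it passes through the chain in order, using each piece once or twice as the adjacencies require. By the injectivity above it is nonzero. This contradicts Lemma 3(d).

Under (H2) every piece is a single entry, so that case cannot occur. From now on assume (H1). Since $P_*$ annihilates $\ker M$, each entry is a rank-one matrix $uv^H$ with unit vectors $u,v$, and distinct entries lie in distinct blocks. Equation (9) becomes
$$\|F^Hu\|^2+\|Fv\|^2=\kappa(E,F)\quad\text{for every entry }uv^H\text{ of }E. \tag{10}$$

*Step 3: Reduction to coordinates.* We claim that no two single-entry pieces $E,F$ are adjacent. Suppose they are, and that a piece $G$ with several entries has an entry adjacent to $E$. By (10), all its entries are adjacent to $E$. So $G$ has exactly two entries, one sharing the source of $E$ and one sharing its target eigenspace. The first gives $\kappa(G,E)=1$, so the second has the same range as $E$. Then $F$ is adjacent to exactly one entry of $G$, contradicting (10). Thus all neighbors of $E$ are single entries. By connectivity all pieces are, contrary to Step 2.

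If two entries had ranges in $\ker M$ that were neither equal nor orthogonal, (10) would take a non-integer value at each. Each piece has at most one entry with range in $\ker M$, and other entries give integers. Both pieces would thus be single entries, which was just excluded.

We can therefore choose an eigenbasis of $M$ in which every entry is a unimodular multiple of a matrix unit. Its position $(i,j)$ has a *row* index $i$ outside the range of $P_*$ and a *column* index $j$ inside it.

*Step 4: A root system.* Let $\mathfrak a$ be the real span of the diagonal matrices $h_F=FF^H-F^HF$, with the trace inner product. Put $\omega_i(h)=h_{ii}$. By (10), the functional $\beta_E=\omega_i-\omega_j$ is the same for all entries $(i,j)$ of $E$. Summing over these entries gives
$$\beta_E(h)=2\langle h,h_E\rangle/\langle h_E,h_E\rangle .$$
Thus exchanging $i$ and $j$ in all entries of $E$ acts on $\mathfrak a$ as the reflection along $h_E$.

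These permutations generate a finite group $W$, which is transitive on the indices by Step 1. The $W$-images of the $\beta_E$ form a root system. Its coroots are the images of the $h_E$, whose diagonal entries lie in $\{0,\pm1\}$. So the system is reduced and crystallographic, and the $\omega_i$ form an orbit of minuscule weights. The system is irreducible, since adjacent entries give non-orthogonal roots.

For $T=M$ and $T=I-P_*$, the difference $T_{ii}-T_{jj}$ is constant over the entries of each piece. By connectivity, $T$ differs from its orthogonal projection on $\mathfrak a$ by a scalar matrix. Hence $\lambda_i=c+\omega_i(h_M)$ for some $h_M\in\mathfrak a$. Also, some element of $\mathfrak a$ takes exactly two values on the $\omega_i$, differing by one, with the larger value on the rows. Since $\lambda_1$ is simple and $W$ is transitive, the $\omega_i$ are distinct. Consequently a piece occupies exactly the positions with $\omega_i-\omega_j=\beta_E$.

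Irreducible root systems with a minuscule orbit and such a two-valued element are classified in [16], [17, §1.3]. The list can also be read from the table of minuscule weights in [18, Ch. VIII, §7]. Up to isomorphism it is as follows.

| Case | Type | Weights $\omega_i$ | Roots from columns to rows |
|---|---|---|---|
| 1 | $A_{N-1}$ | $\epsilon_i$ | $\epsilon_i-\epsilon_j$, with $i$ a row and $j$ a column |
| 2 | $A_{N-1}$, $2\le k\le N-2$ | sums of $k$ distinct $\epsilon_i$ | $\epsilon_i-\epsilon_N$, $i<N$ |
| 3 | $C_N$, $N\ge2$ | $\pm\epsilon_i$ | $\epsilon_i+\epsilon_j$, $i\le j$ |
| 4 | $D_N$, $N\ge4$ | $\pm\epsilon_i$ | $\epsilon_i+\epsilon_j$, $i<j$ |
| 5 | $B_N$, $N\ge3$ | $\frac12\sum\pm\epsilon_i$ | $\epsilon_N$ and $\epsilon_N\pm\epsilon_i$, $i<N$ |
| 6 | $D_N$, $N\ge5$ | $\frac12\sum\pm\epsilon_i$, with a fixed parity of signs | $\epsilon_N\pm\epsilon_i$, $i<N$ |

Case 1 is excluded by Step 2.

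We next show that all eigenvalues of $M$ are simple. Otherwise the smallest is repeated, so $h_M$ is not regular and some root vanishes on it. The corresponding coroot is supported on kernel indices, which are rows. Some $\beta_E$ is nonzero on this coroot. Every entry of that piece $E$ then has a kernel row, so $E$ is a single entry. Among Cases 2–6, this is possible only in Case 3. There the spectrum is symmetric, so $\lambda_1$ would be repeated as well, contrary to (H1).

Cases 4 and 5 now give (E1), Case 2 gives (E2), and Case 6 gives (E3). To prove (a), it remains to exclude Case 3.

*Step 5: Closure under triple products.* There is now no zero gap. Points of $\mathcal C$ near $X$ have the same support as $X$, since no new singular value appears. By Lemma 3(c), $X(\mathcal HX)^HX$ vanishes outside this support. Varying the coefficients of the pieces gives
$$\{E,F,G\}=0\quad\text{unless }\beta_E-\beta_F+\beta_G\text{ is the root of a piece}. \tag{11}$$
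Different triple products cannot cancel here. The monomial in the coefficients determines the three pieces, and the position determines the middle one.

Let $\mathcal J$ be the complex span of the pieces. Their gaps are negative by Lemma 3(d). We exclude Case 3 and show that $\mathcal J$ is closed in the other cases.

*Case 2.* By (11), $\{E,F,G\}=0$ if $F\ne E$ and $F\ne G$. Also $\{E,E,G\}=\kappa(G,E)G$. So $\mathcal J$ is closed.

*Cases 3 and 4.* Write $X=(x_{ij})$ as an $N\times N$ matrix. A piece occupies the positions $(i,j)$ and $(j,i)$. Regard it as an edge of a graph, with loops allowed in Case 3. By Step 1, any two vertices are joined by a walk of odd length.

Let $E,F,G$ be the edges of a walk $i,j,k,l$, with $i\ne l$ and $i\ne k$. The $(i,l)$ entry of $EF^HG$ is nonzero, and that of $GF^HE$ is zero. So $il$ is an edge by (11). This is trivially true also when $i=k$. A longer odd walk $i_0,i_1,\dots$ can then be shortened by two: use the edge $i_0i_3$ if $i_0\ne i_3$, the edge $i_2i_5$ if $i_2\ne i_5$, and otherwise the edge $i_0i_5=i_3i_2$. Thus all distinct vertices are adjacent.

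In Case 3 some piece $F$ is a loop, because both root lengths occur. For an edge $E$ from another vertex $i$ to this loop, $EF^HE\ne0$. So $i$ also has a loop. Every position is then occupied, and all gaps are negative. This makes $P_*$ a minimizer, which excludes Case 3.

In Case 4, applying (11) to a triangle gives
$$x_{ij}\bar x_{kj}x_{ki}+x_{ik}\bar x_{jk}x_{ji}=0 .$$
Since $|x_{ij}|=|x_{ji}|$, the unimodular numbers $\chi_{ij}=-x_{ij}/x_{ji}$ satisfy $\chi_{ij}\chi_{jk}\chi_{ki}=1$. Hence $\chi_{ij}=\delta_j/\delta_i$ for unimodular $\delta_i$. Then $\operatorname{diag}(\delta)\mathcal J$ is the space of complex skew-symmetric matrices. So $\mathcal J$ is closed.

*Cases 5 and 6.* Write $E_{\pm i}$ for the piece with root $\epsilon_N\pm\epsilon_i$, when it exists. The roots of the pieces span, so each $i<N$ occurs with at least one sign. In Case 5 the short root occurs; let $T$ be its piece and $K=\{1,\dots,N-1\}$. In Case 6 some index, say $N-1$, occurs with both signs; let $T=E_{N-1}+E_{-(N-1)}$ and $K=\{1,\dots,N-2\}$.

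In both cases $T$ is a unitary map from the columns to the rows. If $E_i$ exists with $|i|\in K$, then $TE_i^HT\ne0$, so $E_{-i}$ exists by (11).

The rows are indexed by the sign vectors on $K$. For $i\in K$, the matrix $a_i=E_iT^H$ changes the $i$th sign from minus to plus, up to phases. The matrix $a_{-i}=E_{-i}T^H$ does the reverse. Thus $a_i^2=0$ and $a_ia_i^H+a_i^Ha_i=I$. For $|i|\ne|j|$, (11) gives $\{E_i,T,E_j\}=\{E_i,E_j,T\}=0$, that is,
$$a_ia_j+a_ja_i=0,\qquad a_ia_j^H+a_j^Ha_i=0 .$$
The diagonal matrix $a_{-i}a_i$ commutes with every $a_j$ for $|j|\ne|i|$, so it is constant on its support. Hence $a_{-i}$ is a multiple of $a_i^H$. In Case 6 we also have $E_{\pm(N-1)}T^H=(I\pm S)/2$, where the diagonal sign matrix $S$ anticommutes with every $a_i$.

So $\mathcal JT^H$ is closed under adjoints, and is spanned by $I$ together with matrices whose anticommutators are scalar. It is therefore closed under $a\circ b=ab+ba$. The identity
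$$2(abc+cba)=(a\circ b)\circ c+(c\circ b)\circ a-(a\circ c)\circ b$$
shows that it is closed under triple products. The same holds for $\mathcal J$, which proves (b). ∎
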